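\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\otr}{\overline{\mathrm{tr}}}
\newcommand{\odf}{\overline{\mathrm{df}}}
\newcommand{\hbeta}{\widehat{\beta}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\rd}{\mathrm{d}}

\title{Implicit Regularization Paths from a Geometric Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Du and Patil showed that ridge regression on freely weighted observations is asymptotically equivalent to unweighted ridge regression at another penalty, determined by the $S$-transform of the weights.
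Their proof invokes a free sketching theorem.
We give a short proof from the definition of freeness.
For large penalties, a factorization going back to Haagerup writes the difference of the two estimators as a geometric series of alternating centered products, each of which vanishes in the limit.
Vitali's theorem then carries the equivalence along the curve on which the degrees of freedom agree, down to zero and negative penalties.
No cumulants, subordination theorems or results on free convolution are used.
The proof also supplies a qualification missing from the original statement: when the path equation has several solutions, the conclusion holds at the largest and fails at the others.
\end{abstract}

\section{Introduction}

Subsampling, bootstrapping and observation sketching all replace a dataset $(\Phi,y)$ by a weighted dataset $(W\Phi,Wy)$.
For ridge regression, the main theorem of Du and Patil \cite[Theorem 1]{DP} says that, to first order, this only changes the penalty.
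If the weights are asymptotically free from the features, the weighted estimator at penalty $\lambda$ is equivalent to the unweighted estimator at a penalty $\mu$, and one scalar equation links $\lambda$ to $\mu$.
No model is imposed on the features or the response, which makes the result suitable for pretrained neural representations.

The proof in \cite{DP} is a reduction to the free sketching theorem of LeJeune, Patil, Javadi, Baraniuk and Tibshirani \cite[Theorem 7.2]{LPJBT}, which contains the difficulty.
That theorem is proved by perturbing the data matrix in the direction of a test matrix, applying the theory of free multiplicative convolution, and differentiating log-determinants.
General test matrices need a further step, and so does the passage from complex to real penalties \cite{PL}.

In this paper, we subtract one estimator from the other at finite sample size.
With the right choice of two scalars, the difference consists of exactly the products that the freeness assumption declares negligible.
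The conditions on these scalars are the definition of the degrees of freedom and the definition of the $S$-transform.
Table~\ref{tab:routes} compares this route with earlier ones.

\begin{table}[t]
\centering
\small
\caption{Routes to the equivalence and to its closest relatives.}
\label{tab:routes}
\smallskip
\begin{tabularx}{\textwidth}{XXl}
\toprule
\textbf{Result} & \textbf{Main tools} & \textbf{Reference}\\
\midrule
Trace of a resolvent, for free operators and large penalties & centered factorization & \cite{Haagerup}\\[2pt]
Conditional expectation of a resolvent, for free operators & noncrossing partitions, cumulants & \cite{Biane,LS}\\[2pt]
Estimator equivalence along the path & free convolution, derivatives of log-determinants, analytic continuation & \cite{LPJBT,PL,DP}\\[2pt]
Estimator equivalence along the path & centered factorization, Vitali's theorem & Theorem~\ref{thm:path}\\
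\bottomrule
\end{tabularx}
\end{table}

\subsection{Summary of results and paper outline}

Section~\ref{sec:prelim} fixes the setting, Section~\ref{sec:paths} states the results, and Appendix~\ref{app:proofs} proves them.

\begin{itemize}
\item \emph{A direct proof of the path equivalence.}
We prove the equivalence of estimators and of degrees of freedom for general weights and features, including singular matrices and zero or negative penalties (Theorem~\ref{thm:path}).
The proof has one algebraic step (Lemma~\ref{lem:large}) and one continuation step (Lemma~\ref{lem:continue}).

\item \emph{The exact range of validity.}
The statement in \cite{DP} allows every solution of the path equation, and is false in that form (Section~\ref{sec:examples}).
Theorem~\ref{thm:path} proves the conclusion at the largest solution and disproves it at all others, so no valid case is lost.
For positive penalties in the usual real domain of the $S$-transform, no selection is needed (Proposition~\ref{prop:positive}).
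\end{itemize}

\subsection{Related literature}

\emph{Sketching and weighting.}
The theorem, and its interpretation as a matching of degrees of freedom, are due to \cite{DP}, building on \cite{LPJBT,PL}.
We turn that interpretation into the construction of the path.
A choice of branch is explicit for i.i.d.\ sketches in \cite[Theorem 4.1]{LPJBT}, and is implicit in the clause of \cite[Theorem 1]{PL} that $\mu$ increases with $\lambda$.
A physics treatment of the same change of penalty is given in \cite{AZP}.

\emph{Subordination.}
For free operators, the counterpart of the theorem is Biane's formula for the conditional expectation of a resolvent \cite{Biane}.
Lehner and Szpojankowski \cite{LS} shortened its proof using Boolean cumulants.
For sums, there are also proofs by coalgebra methods \cite{Voiculescu} and by operator-valued transforms \cite{BB}.
C\'ebron, Dahlqvist and Gabriel \cite{CDG} connect infinitesimal freeness to vector states of random matrices.

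\emph{Centered factorizations.}
The idea of factoring a resolvent around two centered elements and expanding it in a Neumann series is Haagerup's \cite{Haagerup}.
He used it to prove that the $S$-transform is multiplicative, and our identity \eqref{eq:series} is a rearrangement of his factorization.
For additive versions, including conditional expectations, see \cite{Lehner,CJ}.
The form we use is modeled on the centered $T$-matrix of the coherent potential approximation \cite{Soven}, which Neu and Speicher \cite{NS} related to freeness.
Continuation by Vitali's theorem is standard in random matrix theory.
Our contribution is to show that these two devices give the whole theorem, once the factorization is applied before taking any trace and the continuation follows the degrees of freedom.

\section{Preliminaries}
\label{sec:prelim}

Let $\Phi\in\RR^{n\times p}$ be the feature matrix, $y\in\RR^n$ the response and $W\in\RR^{n\times n}$ the weight matrix, all indexed by $n\to\infty$.
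Put
\[
X=\Phi/\sqrt n,\qquad A=W^\top W,\qquad G=G_I=XX^\top,\qquad G_W=WGW^\top .
\]
The ridge estimator on $(W\Phi,Wy)$ and its normalized degrees of freedom are both linear in one matrix:
\begin{equation}\label{eq:ridge}
B_W(\lambda)=(X^\top AX+\lambda I)^\dagger X^\top A,\qquad
\hbeta_{W,\lambda}=B_W(\lambda)\frac{y}{\sqrt n},\qquad
\odf(\hbeta_{W,\lambda})=\otr[XB_W(\lambda)],
\end{equation}
where $\otr=\tr/n$.
The unweighted case is $W=I$.

A \emph{test matrix} is a sequence of matrices of bounded trace norm.
We write $M\simeq N$ if $\tr[\Theta(M-N)]\to0$ almost surely for every test matrix $\Theta$.
The data and the test matrices are taken to be jointly independent of $W$.
This is implicit in \cite{DP}, where a resolvent equivalence is tested against $yc^\top\Phi^\top/n$ for bounded vectors $c$.
The following is the assumption of \cite{DP}.

\begin{assumption}[Weight structure]\label{ass:weights}
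Almost surely:
\begin{enumerate}
\item[(i)] The operator norms of $A$ and $G$ are bounded, and $\otr$ of every word in $A$ and $G$ converges.
\item[(ii)] The limits are infinitesimally free with respect to $(\otr[\cdot],\tr[C(\cdot)])$, for any given test matrix $C$.
\item[(iii)] The limit of $A$ has an $S$-transform $\cS$ that is analytic on the lower half-plane $\CC^-$.
\end{enumerate}
\end{assumption}

By (i), the spectral distributions of $A$, $G$ and $G_W$ converge in moments, hence weakly, to compactly supported laws $\nu_A$, $\nu_I$ and $\nu_W$.
Call $f(A)$ \emph{centered} if $\int f\,\rd\nu_A=0$, and $g(G)$ centered if $\int g\,\rd\nu_I=0$.
We use (ii) only through the vanishing of alternating centered products: for $r\ge1$,
\begin{equation}\label{eq:free}
\tr\big[C\,g_0(G)\,f_1(A)\,g_1(G)\cdots f_r(A)\,g_r(G)\big]\to0
\end{equation}
whenever all the $f_j(A)$, and the $g_j(G)$ with $0<j<r$, are centered.
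For polynomials, this is an instance of the defining relation of infinitesimal freeness (Appendix~\ref{app:background}).
It extends to continuous functions by uniform approximation and recentering, since the norms are bounded.

The $S$-transform is defined near $0$ by
\begin{equation}\label{eq:S}
\cM\Big(\frac{w}{1+w}\,\cS(w)\Big)=w,\qquad\text{where}\quad
\cM(z)=\int\frac{zx}{1-zx}\,\nu_A(\rd x).
\end{equation}
It is analytic there, with $\cS(0)=1/\int x\,\nu_A(\rd x)>0$, and (iii) refers to its continuation.

Finally, let $\lambda_{\min}^+$ denote the smallest positive eigenvalue, and set
\[
\lambda_0=-\liminf\lambda^+_{\min}(G_W),\qquad \mu_0=-\liminf\lambda^+_{\min}(G).
\]
Let $WX=\sum_i\sigma_iu_iv_i^\top$ be a singular value decomposition with all $\sigma_i>0$.
For $\re\lambda>-\lambda^+_{\min}(G_W)$, including $\lambda=0$,
\begin{equation}\label{eq:svd}
B_W(\lambda)=\sum_i\frac{\sigma_i}{\sigma_i^2+\lambda}\,v_iu_i^\top W,
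\qquad
\|B_W(\lambda)\|\le\frac{\|W\|^2\|X\|}{\re\lambda+\lambda^+_{\min}(G_W)} .
\end{equation}
Thus $B_W$ is analytic on this half-plane, and $\odf(\hbeta_{W,\lambda})=n^{-1}\sum_i\sigma_i^2/(\sigma_i^2+\lambda)$.
For $\lambda>\lambda_0$ the denominators stay away from zero, and likewise for $W=I$ and $\mu>\mu_0$.
So the normalized degrees of freedom converge to
\begin{equation}\label{eq:df}
d_W(\lambda)=\int_{x>0}\frac{x}{x+\lambda}\,\nu_W(\rd x)
\qquad\text{and}\qquad
d_I(\mu)=\int_{x>0}\frac{x}{x+\mu}\,\nu_I(\rd x).
\end{equation}
These functions are analytic on $(\lambda_0,\infty)$ and $(\mu_0,\infty)$, and tend to $0$ at infinity.
Each is either identically zero, or positive with negative derivative.

\section{Implicit regularization paths}
\label{sec:paths}

The path equation of \cite{DP} is
\begin{equation}\label{eq:path}
\lambda=\ell(\mu),\qquad\text{where}\quad \ell(\mu)=\mu\big/\cS\big(-d_I(\mu)\big).
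\end{equation}
Unless it is identically zero, $-d_I$ maps $\CC^-$ into $\CC^-$, where $\cS$ is defined.
At a real point, $\ell(\mu)$ means $\lim_{\epsilon\downarrow0}\ell(\mu-i\epsilon)$.
This agrees with direct substitution wherever $\cS$ is continuous and nonzero, and it also covers zeros and poles of $\cS$.

\begin{theorem}[Implicit regularization of weighted representations]\label{thm:path}
Suppose that Assumption~\ref{ass:weights} holds and $\limsup\|y\|_2^2/n<\infty$.
Let $\mu>\mu_0$ and $\lambda>\lambda_0$ satisfy \eqref{eq:path}.
If $\mu$ is the only solution of \eqref{eq:path} for this $\lambda$, or the largest one, then $B_W(\lambda)\simeq B_I(\mu)$, and
\begin{equation}\label{eq:equiv}
\odf(\hbeta_{W,\lambda})\simeq\odf(\hbeta_{I,\mu})
\qquad\text{and}\qquad
\hbeta_{W,\lambda}\simeq\hbeta_{I,\mu}.
\end{equation}
The same holds with $\lambda$ replaced by any sequence $\lambda_n\to\lambda$.
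If $\mu$ is not the largest solution, the first equivalence in \eqref{eq:equiv} fails.
\end{theorem}

The sequences $\lambda_n$ include the data-dependent penalty $\mu/\cS(-\odf(\hbeta_{I,\mu}))$ of \cite{DP}, whenever the quotient in \eqref{eq:path} is not $0/0$.

Two conventions are taken from the first-order lemma on which the proof in \cite{DP} rests: degrees of freedom are compared after division by $n$, and the lower bound on $\lambda$ is a limit inferior.
Both are needed, because Assumption~\ref{ass:weights} cannot detect perturbations of $W$ of vanishing norm.
Multiplying $W$ by $1+n^{-1/2}$ can move the unnormalized degrees of freedom by order $\sqrt n$.
Making a singular $W$ invertible can move the normalized ridgeless degrees of freedom by order one.

The reason for the theorem is an exact identity.
For large $\mu$ and $R=(G+\mu I)^{-1}$, we will show that
\begin{equation}\label{eq:series}
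B_W(\ell(\mu))-B_I(\mu)=\mu X^\top R\,\big(T-TKT+TKTKT-\cdots\big)\,R,
\end{equation}
where $T$ is a centered function of $A$ and $K$ is a centered function of $G$.
Every term is then negligible by \eqref{eq:free}.

The real domain on which the $S$-transform is usually defined is $(-\kappa,0]$, where $\kappa=\nu_A((0,\infty))$.
There the condition on the solution is automatic for positive penalties.

\begin{proposition}[Paths with positive penalties]\label{prop:positive}
Suppose that Assumption~\ref{ass:weights} holds and $\limsup\|y\|_2^2/n<\infty$.
If $\mu>0$ and $d_I(\mu)<\kappa$, then $\lambda=\ell(\mu)$ is positive and \eqref{eq:equiv} holds.
\end{proposition}

\subsection{Examples of weight matrices}
\label{sec:examples}

\emph{(1) Subsampling.}
If $A$ is a projection of limiting relative rank $\kappa$, then $\cM(z)=\kappa z/(1-z)$ and $\cS(w)=(1+w)/(\kappa+w)$.
Equation \eqref{eq:path} becomes $(1-d_I(\mu))(1-\lambda/\mu)=1-\kappa$, the path of \cite[Theorem 2]{DP}.

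\emph{(2) A path equation with two solutions.}
Let $P$ be a coordinate projection of rank $\lfloor n/2\rfloor$.
Take $\Phi=\sqrt nP$ and $W=PO$, with $O$ a Haar orthogonal matrix.
This is the model case of Assumption~\ref{ass:weights}: two bounded deterministic matrices with limiting spectral laws satisfy (i) and (ii) once one of them is conjugated by $O$ \cite[Theorem 3.5 and Section 6]{CDG}.
Here
\[
\mu_0=-1,\qquad d_I(\mu)=\frac1{2+2\mu},\qquad \ell(\mu)=\frac{\mu^2}{1+2\mu}.
\]
Both $\mu=1$ and $\mu=-1/3$ give $\lambda=1/3$, so both meet the hypotheses printed in \cite{DP}.
Their limiting degrees of freedom are $1/4$ and $3/4$, which cannot both equal $d_W(1/3)$.
A choice of solution is therefore unavoidable.

\section{Limitations and outlook}

Like the original theorem, our result takes freeness as a hypothesis and gives no rate of convergence.
We do not revisit the results of \cite{DP} on particular feature models or on ensemble risks.
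Since \eqref{eq:series} holds at finite $n$, quantitative versions of \eqref{eq:free} could be used to obtain rates.
Products of two such series may also offer a route to the risk formulas.

\clearpage
\appendix
\begin{center}\Large\bf Appendix\end{center}

\subsection*{Organization}

Appendix~\ref{app:background} recalls the definition of infinitesimal freeness and reads off \eqref{eq:free}.
Appendix~\ref{app:proofs} proves Theorem~\ref{thm:path} and Proposition~\ref{prop:positive}, followed by the two lemmas they use.

\section{Technical background}
\label{app:background}

Two unital algebras are \emph{infinitesimally free} with respect to functionals $(\tau,\tau')$ if, whenever $x_1,\dots,x_k$ come alternately from the two algebras and all $\tau(x_j)=0$,
\begin{equation}\label{eq:def-free}
\tau(x_1\cdots x_k)=0,\qquad
\tau'(x_1\cdots x_k)=\sum_{j=1}^k\tau'(x_j)\,\tau(x_1\cdots x_{j-1}x_{j+1}\cdots x_k);
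\end{equation}
see \cite[Definition 2.3]{CDG}.
In the sketching theorem from which Assumption~\ref{ass:weights} descends, the weights are free from the data and the test matrix together \cite[Section SM6.1]{LPJBT}.
So one algebra is generated by $A$, and the other by $G$ and $C$.
The functional $\tau=\lim\otr$ vanishes on words containing $C$, and on those words $\tau'=\lim\tr$.
These traces are bounded, so it suffices to consider subsequences along which they converge.

Put $v=g_r(G)Cg_0(G)$ and $w=f_1(A)g_1(G)\cdots f_r(A)$, and apply \eqref{eq:def-free} to $vw$.
Every summand with $v$ inside $\tau$ is zero.
Hence $\tau'(vw)=\tau'(v)\tau(w)=0$, which is \eqref{eq:free}.

\medskip
\emph{Another reading of the assumption.}
The wording of (ii) might instead be taken to concern the algebras of $A$ and $G$ alone, with $\tau'=\lim\tr[C(\cdot)]$.
We check that nothing is lost in that case.
The right side of \eqref{eq:def-free} is zero for even $k$ \cite[equation (5$'$)]{CDG}, so alternating centered words of even length are $\simeq0$.
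The factors $g_0(G)$ and $g_r(G)$ can be absorbed into $C$.
\begin{itemize}
\item If $\nu_I$ is not a point mass, take a centered linear $g$ with $\int g^2\,\rd\nu_I=1$.
Then $w=[w\,g(G)]\,g(G)-w\,(g^2-1)(G)\simeq0$, which again gives \eqref{eq:free}.
\item If $\nu_I=\delta_0$, take $\rho>\sup_n\|G\|$ and the centered polynomial $g(x)=1-(1-x/\rho)^N$.
Then $g(G)w\simeq0$ and $\|X^\top-X^\top g(G)\|^2\le\rho/N$.
Letting $N\to\infty$ gives \eqref{eq:free} for $C=\Theta X^\top$, the only test matrices that we use.
\item For any other point mass, this reading is too weak for the theorem to be true.
If $\Phi$ is a positive multiple of $\sqrt nI$, then $G$ is scalar and every $W$ satisfies (ii).
A deterministic projection $W$ with $We_1=0$, and $y=\sqrt ne_1$, then violate \eqref{eq:equiv}.
\end{itemize}

\section{Proofs in Section~\ref{sec:paths}}
\label{app:proofs}

Fix a test matrix $\Theta\in\RR^{n\times p}$.
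We work on the event of probability one on which Assumption~\ref{ass:weights} holds for $C=\Theta X^\top$ and for $C=(X/n)X^\top$.
Everything below is deterministic.

\subsection{Proof of Theorem~\ref{thm:path}}

The ingredients are Lemmas~\ref{lem:large} and~\ref{lem:continue}.
By \eqref{eq:ridge}, the two equivalences in \eqref{eq:equiv} follow from $B_W(\lambda)\simeq B_I(\mu)$ on testing against $X/n$ and against $yc^\top/\sqrt n$, for bounded vectors $c$.

If $d_I\equiv0$, then $\ell(m)=m/\cS(0)$, the solution is unique, and Lemma~\ref{lem:continue} applies to $L=\ell$ on $\{m>\mu_0:\ell(m)>\lambda_0\}$.
Assume therefore that $d_I>0$.

\emph{Matching degrees of freedom.}
Lemma~\ref{lem:large}, tested against $X/n$, gives $d_W(\ell(m))=d_I(m)>0$ for large $m$.
So both functions in \eqref{eq:df} decrease to zero with negative derivative.
Define
\[
L=d_W^{-1}\circ d_I
\qquad\text{on}\qquad
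J=\Big\{m>\mu_0:\ d_I(m)<\sup_{t>\lambda_0}d_W(t)\Big\}.
\]
Then $L\colon J\to(\lambda_0,\infty)$ is analytic and strictly increasing, and $L(m)=\ell(m)$ for large $m$.
By Lemma~\ref{lem:continue}, $\ell(m)=L(m)$ and $B_W(\ell(m))\simeq B_I(m)$ for every $m\in J$.

\emph{Identifying the solution.}
If $\mu\in J$, the equivalence holds, and $\mu$ is the largest solution because $L$ is strictly increasing.
If $\mu\notin J$, then $d_I(\mu)>d_W(\lambda)$, so the degrees of freedom do not match.
In that case some $m>\mu$ has $d_I(m)=d_W(\lambda)$.
This $m$ lies in $J$ and has $\ell(m)=L(m)=\lambda$, so $\mu$ is not the largest solution.

\emph{Varying penalties.}
If $\lambda_n\to\lambda>\lambda_0$, then $\|B_W(\lambda_n)-B_W(\lambda)\|\to0$ by \eqref{eq:svd}.
This proves the theorem. \qed

\medskip
For the data-dependent penalty, note that $\cS(-d_I(z))=z/L(z)$ near $\mu\in J$, and $d_I'(\mu)\ne0$.
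So $\cS$ is meromorphic at $-d_I(\mu)$, and can vanish there only if $\mu=0$.
Outside this $0/0$ case, $1/\cS$ is continuous at $-d_I(\mu)$, as it also is when $d_I\equiv0$.
Hence $\mu/\cS(-\odf(\hbeta_{I,\mu}))\to\lambda$.

\subsection{Proof of Proposition~\ref{prop:positive}}

The function $\cM$ maps $(-\infty,0]$ onto $(-\kappa,0]$ with positive derivative.
So \eqref{eq:S} defines a positive analytic function $\cS$ on $(-\kappa,0]$.
Apply Lemma~\ref{lem:continue} to $L(m)=m/\cS(-d_I(m))$ on $J=\{m>0:d_I(m)<\kappa\}$. \qed

\subsection{Technical lemmas}

\begin{lemma}[Equivalence for large penalties]\label{lem:large}
For all sufficiently large $\mu$, we have $\ell(\mu)>0$ and $B_W(\ell(\mu))\simeq B_I(\mu)$.
\end{lemma}

\begin{proof}
Put $d=d_I(\mu)$, $s=\cS(-d)$ and $\lambda=\mu/s=\ell(\mu)$, and define
\[
R=(G+\mu I)^{-1},\qquad K=GR-dI,\qquad D=sA-I,\qquad T=(I+dD)^{-1}D.
\]
As $\mu\to\infty$, we have $d\to0$ and $s\to\cS(0)>0$.
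So, uniformly in $n$, $\|T\|$ stays bounded and $\|K\|\to0$.
Take $\mu>0$ so large that \eqref{eq:S} holds at $w=-d$, that $d<1$ and $s>0$, and that $\|TK\|\le1/2$ for all $n$.

\emph{Centering.}
The matrix $K$ is centered by the definition of $d$.
Equation \eqref{eq:S} at $w=-d$, divided by $-d$, reads
\[
\int\frac{sx}{1+d(sx-1)}\,\nu_A(\rd x)=1,
\]
and for $d=0$ this is the formula for $\cS(0)$.
The integrand equals $1+(1-d)f(x)$, where $f(x)=(sx-1)/(1+d(sx-1))$.
Hence $T=f(A)$ is centered.

\emph{Factorization.}
Let $Q=I+DGR$.
Multiplying out, and using $I-GR=\mu R$, gives
\[
s(AG+\lambda I)=QR^{-1},\qquad sA=Q+\mu DR,\qquad Q=(I+dD)(I+TK).
\]
The third identity shows that $Q$ is invertible and $Q^{-1}D=(I+TK)^{-1}T$.
The first two then give
\[
(AG+\lambda I)^{-1}A=RQ^{-1}(Q+\mu DR)=R+\mu R\,(I+TK)^{-1}T\,R.
\]
Now $B_W(\lambda)=X^\top(AG+\lambda I)^{-1}A$ and $B_I(\mu)=X^\top R$.
Multiplying by $X^\top$ and expanding $(I+TK)^{-1}$ therefore yields \eqref{eq:series}.

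\emph{Passing to the limit.}
With $C=\Theta X^\top$, we obtain
\[
\tr\big[\Theta\big(B_W(\lambda)-B_I(\mu)\big)\big]
=\mu\sum_{k\ge0}(-1)^k\tr\big[C\,R\,(TK)^kT\,R\big].
\]
Each term tends to zero by \eqref{eq:free}, and the $k$th term is $O(2^{-k})$ uniformly in $n$.
So the sum tends to zero.
\end{proof}

The second lemma uses Vitali's theorem in the following form.
If a uniformly bounded sequence of analytic functions on a connected open set tends to zero on a subset with an accumulation point in that set, then it tends to zero throughout the set.

\begin{lemma}[Continuation along a path]\label{lem:continue}
Let $J\subseteq(\mu_0,\infty)$ be an open interval that is unbounded above.
Let $L\colon J\to(\lambda_0,\infty)$ be real analytic, with $L(m)=\ell(m)$ for all large $m$.
Then $B_W(L(\mu))\simeq B_I(\mu)$ and $\ell(\mu)=L(\mu)$ for every $\mu\in J$.
\end{lemma}

\begin{proof}
Take $b>\mu$ so large that, near $b$, Lemma~\ref{lem:large} applies and $L=\ell$.
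Extend $L$ analytically to an open rectangle $U\supset[\mu,b]$, small enough that $\inf_U\re z>\mu_0$ and $\inf_U\re L(z)>\lambda_0$.
By \eqref{eq:svd}, for large $n$ the functions
\[
h_n(z)=\tr\big[\Theta\big(B_W(L(z))-B_I(z)\big)\big]
\]
are analytic and uniformly bounded on $U$.
By Lemma~\ref{lem:large}, they tend to zero for real $z$ near $b$.
Vitali's theorem gives $h_n(\mu)\to0$.

The identity $L(z)\,\cS(-d_I(z))=z$ holds near $b$, and hence on the connected set $U\cap\CC^-$.
Letting $z\to\mu$ from below gives $\ell(\mu)=L(\mu)$.
\end{proof}

\end{document}
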